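# Minimax Estimation of Heterogeneous Treatment Effects on Mismatched Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Han showed that a heterogeneous treatment effect (HTE) that is smoother than the baseline can be estimated polynomially faster from random covariates than from two interleaved copies of one grid. We ask what happens when the two groups are observed on *different* grids. We determine the minimax risk up to constants, for every dimension, Hölder smoothness and noise level, in two settings.

For two lattices, the risk is governed by their strongest moiré fringe. Rotating one square grid by 45° already yields the random-design rate. For grids of quantiles of two densities, a strictly monotone propensity score improves the rate over a constant one. Randomly started quantile grids attain the random-design rate, while their worst case has two additional regimes. The key step is a sharp bound on how *few* integer points can lie near a convex curve.

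## 1 Introduction and Main Results

The accuracy of HTE estimation depends on how closely treated units can be matched with controls. Gao and Han [GH20] made this precise for two covariate geometries. In their fixed design, the treatment grid is a translate of the control grid, so all matches are equally good. In their random design, a few matches are exceptionally close, and using only those gives a faster rate.

These two designs differ in two ways: one is random, and the other uses the same grid twice. This paper asks which difference matters. *What is the minimax risk when both groups lie on grids, but not on the same grid?*

Let $\mathcal X^0,\mathcal X^1\subset\mathbb R^d$ be the control and treatment designs. At the design points in $[0,1]^d$ we observe
$$Y^0(z)=\mu(z)+\xi^0_z\quad(z\in\mathcal X^0),\qquad Y^1(y)=\mu(y)+\tau(y)+\xi^1_y\quad(y\in\mathcal X^1),$$
where $\mu$ is the baseline and $\tau$ is the HTE. We write $|\cdot|$ for the maximum norm and $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. The function classes are those of [GH20].

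**Definition 1 (Hölder ball).** For $\beta>0$ and $s=\lceil\beta\rceil-1$, let $[f]_\beta$ be the largest $(\beta-s)$-Hölder constant of a partial derivative of $f$ of order $s$. The ball $\mathcal H(\beta)$ consists of all $f:\mathbb R^d\to\mathbb R$ supported on $[0,1]^d$ with $[f]_\beta\le1$.

**Assumption 1 (Functions and noise).** We have $\mu\in\mathcal H(\beta)$ and $\tau\in\mathcal H(\gamma)$, with $0<\beta\le\gamma$. The noises are independent $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$.

Gaussianity is used only for lower bounds. Outcomes at design points outside the cube are set to their known mean, zero.

**Assumption 2 (Covariates).** Fix $A\ge2$. For some resolution $m\ge1$, distinct points of the same group are at least $1/(Am)$ apart, and every point of $\mathbb R^d$ is within $A/m$ of $\mathcal X^0$.

We study two such designs.

* *Lattice design.* Here $\mathcal X^a=\Delta_a+\Lambda_a$ for $a=0,1$, where $\Lambda_a$ is a full-rank lattice with $n_a$ points per unit volume, and $n_0=m^d$.
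* *Quantile design.* Here $m$ is an integer, $n=m^d$, and
$$\mathcal X^a=\prod_{j=1}^d\Big\{G_{a,j}^{-1}\Big(\frac{i+u_{a,j}}m\Big):i\in\mathbb Z\Big\}.$$
The numbers $u_{a,j}\in[0,1)$ are the *starts*. Each $G_{a,j}$ is the distribution function of a density $g_{a,j}:[0,1]\to[1/A,A]$, extended as the identity outside $[0,1]$. The design is *monotone* if the densities are $C^1$ and $1/A\le|(g_{0,j}/g_{1,j})'|\le A$ for every $j$.

The quantile design is the deterministic counterpart of sampling from two product densities. Monotonicity holds, for example, for a logistic propensity score with nonzero coefficients.

Our target is the minimax risk given the design,
$$R=\inf_{\hat\tau}\ \sup_{\mu\in\mathcal H(\beta),\,\tau\in\mathcal H(\gamma)}\mathbb E\|\hat\tau-\tau\|_1 .$$
Put $\alpha=\beta\wedge1$. To an accuracy $r\in(0,1]$ we attach a bandwidth, a matching distance, its normalized version, and a local sample size:
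$$h_r=r^{1/\gamma},\qquad \delta_r=m^{-1}(m^\beta r)^{1/\alpha},\qquad \varepsilon_r=1\wedge m\delta_r,\qquad J_r=1\vee\frac{\sigma^2}{r^2}.$$
The inequality $Nr^s\ge J_r$ holds exactly when $r$ is at least
$$\Phi(N,s)=N^{-1/s}\vee(\sigma^2/N)^{1/(2+s)}.$$
Our benchmark is
$$R_{\rm pair}(n_0,n_1)=1\wedge\Big[\Phi\Big(n_1,\frac d\gamma\Big)\vee\Phi\Big(n_1n_0^{\beta/\alpha},\frac d\gamma+\frac d\alpha\Big)\Big].$$
This is the least $r\le 1$ with $n_1h_r^d\varepsilon_r^d\ge J_r$, or $1$ if there is none. For $\gamma\le1$ and $\kappa\le n^{1-\beta/\gamma}$, the quantity $R_{\rm pair}(n,n/\kappa)$ is the three-term random-design rate of [GH20, Theorem 2], truncated at one and without logarithms.

To state the first result, let $\Lambda^*=\{k:k\cdot\lambda\in\mathbb Z\text{ for all }\lambda\in\Lambda\}$ denote the dual lattice. A pair $k=(k_0,k_1)\in\Lambda_0^*\times\Lambda_1^*$ produces a beat, or moiré fringe, whose frequency, phase and visibility are
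$$\omega_k=k_0-k_1,\qquad\phi_k=k_1\cdot\Delta_1-k_0\cdot\Delta_0,\qquad\theta_k=1\wedge(|\omega_k|+\langle\phi_k\rangle).$$
Define
$$B=\sup_{k\ne0}\ \min\Big\{(1+|\omega_k|)^{-\gamma},\ m^{-\beta}\Big(\frac{m\theta_k}{|k_0|}\Big)^{\alpha}\Big\},\tag{1}$$
where the second entry is $+\infty$ if $k_0=0$. With the convention $\inf\emptyset=1$, also define
$$N(r)=\#\{\lambda\in\Lambda_1:|\lambda|\le h_r,\ \operatorname{dist}(\lambda,\Lambda_0)\le\delta_r\},\qquad V=\inf\{r\in(0,1]:r^2N(r)\ge\sigma^2\}.$$

**Theorem 1 (Lattice Design).** *Under Assumptions 1–2, every lattice design satisfies*
$$R\asymp B+V.$$

The constants are uniform over both lattices, both shifts and $\sigma$. The case $\Lambda_0=\Lambda_1=\mathbb Z^d/m$ is the fixed design of [GH20] (see Section 2.2). Other pairs behave very differently.

**Corollary 1.** *Let $R^*$ be the supremum of $R$ over the shifts, and let $B^*$ be (1) with every $\theta_k$ replaced by $1$. Then*
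$$R^*\asymp B^*+R_{\rm pair}(n_0,n_1).$$
*In particular, let $\Lambda_0=\mathbb Z^d/m$ and $n=m^d$, and fix an irrational $\lambda\in(1,2)$.*

*(a) If $\Lambda_1=\lambda\Lambda_0$ and $\inf_{p\ge1}p\langle p\lambda\rangle>0$, then $R^*\asymp R_{\rm pair}(n,n)$, with constants depending also on $\lambda$. The same holds if $d=2$ and $\Lambda_1$ is $\Lambda_0$ rotated by $45^\circ$.*

*(b) Let $\Lambda_1=\lambda\Lambda_0$, $\sigma=0$ and $\beta<\gamma$. If $w=\sup\{v:\langle p\lambda\rangle<p^{-v}\text{ for infinitely many }p\}$ is finite, then*
$$\limsup_{m\to\infty}\frac{\log R^*}{\log m}=-\frac{\gamma(\alpha+w\beta)}{\alpha+w\gamma}.$$

Thus the two rates of [GH20] are the ends of one Diophantine scale. The random-design exponent corresponds to $w=1$, and the fixed-design exponent to $w\to\infty$.

For quantile grids, the ratio of the two spacings varies with location. No arithmetic condition is then needed, and new exponents appear.

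**Theorem 2 (Quantile Design).** *Let Assumption 1 hold.*

*(a) With the supremum over all monotone quantile designs of resolution $m$,*
$$\sup R\ \asymp\ 1\wedge\Big[R_{\rm pair}(n,n)\vee\Phi\Big(n^{2+4\beta/\alpha},\ \frac d\gamma+\frac{4d}\alpha\Big)\Big].$$

*(b) Fix the densities of a monotone design, and suppose they are $C^2$ with first and second derivatives bounded by $A$. If the starts are independent and uniform, then*
$$\mathbb E_u R\asymp R_{\rm pair}(n,n).$$

For $\beta\le1$, the two additional terms in (a) are
$$\Big(\frac1{n^6}\Big)^{\frac1{d(4\beta^{-1}+\gamma^{-1})}}\qquad\text{and}\qquad\Big(\frac{\sigma^2}{n^6}\Big)^{\frac1{2+d(4\beta^{-1}+\gamma^{-1})}}.$$
To compare rates, take $\beta\le1$ and $\sigma\in\{0,1\}$, and put $t=d/\beta$ and $s=d/\gamma+2\sigma$. Suppose that $t>s$, so that the roughness of the baseline matters.

| Quantile design | Minimax rate |
|---|---|
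| Equal densities, worst or random starts | $n^{-1/t}$ |
| Monotone, worst case | $n^{-2/(s+t)}\vee n^{-6/(s+4t)}$ |
| Monotone and smooth, random starts | $n^{-2/(s+t)}$ |

The new term dominates when $t>2s$. Even the worst monotone design is polynomially better than two interleaved copies of one grid. On grids, therefore, covariate imbalance *helps*.

### 1.1 Related works

The closest work is [GH20], from which we take the model, the idea of discarding poor matches, and the idea of hiding $\tau$ in the baseline. Later minimax theory concerns i.i.d. covariates. Pointwise rates with a smooth propensity score are given in [KBRW24], and global rates in [LN26]. Hou and Li [HL26] treat rough covariate densities at all smoothness levels. For $\sigma=1$, their exponent agrees with that of $R_{\rm pair}(n,n)$ when their propensity smoothness is formally set to zero. A similar gap between equispaced and random designs occurs in variance estimation [WBCL08, SGWH20].

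For a given design, optimal linear estimators of average effects can be computed by convex programming [AK21], but this does not evaluate the risk. To our knowledge, no sharp HTE rate was known for two grids that are not translates.

Our estimator uses known ingredients. It corrects each match by local regression, as in [AI11] and in the two-scale constructions of [GH20, AL26, DMRW26, HL26]. The new work lies in locating the good matches and in the lower bounds.

Diophantine approximation also determines minimax rates in boxcar deconvolution [JR04]. Integer points near curves are a classical subject [Jar26, Hux96], mostly concerned with upper bounds and asymptotic counts. We borrow three devices from it: rational tangent directions, the rounding argument of Bambah and Chowla [BC47], and the grouping of nearby points along rational lines [HS95]. We are not aware of an earlier determination of the minimum count given by Lemmas 2 and 4.

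### 1.2 Notations

Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $(d,\beta,\gamma,A)$. We write $e(t)=e^{2\pi it}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$, and let $\Psi(x)=\prod_j\psi(x_j)$. The *matching bias* of $y\in\mathcal X^1$ and the set of *$r$-matched points* are
$$b(y)=m^{-\beta}\big(m\operatorname{dist}(y,\mathcal X^0)\big)^\alpha,\qquad M_r=\{y\in\mathcal X^1:b(y)\le r\}.$$
Equivalently, $y\in M_r$ when $\operatorname{dist}(y,\mathcal X^0)\le\delta_r$.

### 1.3 Organization

Section 2 reduces both risk bounds to counting matched points, and explains the lattice case. Section 3 treats quantile designs, and Section 4 discusses limitations. Complete proofs are in the appendices.

## 2 Lattice Design

Theorems 3 and 4 below hold for every design satisfying Assumption 2, and will be reused in Section 3.

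### 2.1 Estimator Construction

Let $E=\{0,\dots,\lceil\gamma\rceil\}^d$, and let $\mathcal P$ be the space of polynomials of degree at most $\lceil\gamma\rceil$ in each variable. By Lemma 5, there is $\eta\in(0,1/4)$ such that interpolation from $\mathcal P$ is stable at any nodes within $\eta$ of those of $E$.

For $y\in\mathcal X^1$, let $z$ be a nearest control point. Let $P_y\in\mathcal P$ interpolate $Y^0$ at control points nearest to $z+Av/(\eta m)$, $v\in E$. The pseudo-difference at $y$ is
$$D(y)=Y^1(y)-Y^0(z)-\big(P_y(y)-P_y(z)\big).$$

> **Algorithm 1.** Input: an initial accuracy $r_0\in(0,1]$ and a query $x\in[0,1]^d$.
>
> For $r=r_0,2r_0,4r_0,\dots$, as long as $r\le1$:
> 1. Form the cubes $Q_v=x+h_r(v+[0,\eta]^d)$, $v\in E$. If one of them is not contained in $[0,1]^d$, return $0$.
> 2. If every $Q_v$ contains at least $J_r$ points of $M_r$, form $\lceil J_r\rceil$ disjoint sets, each with one such point from every $Q_v$. Interpolate $D$ on each set from $\mathcal P$, and return the average of the interpolants at $x$.
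>
> If the loop ends, return $0$.

Let $U(r)$ be the volume of the set of $x$ for which $x+[0,\eta h_r]^d$ lies in $[0,1]^d$ and contains fewer than $J_r$ points of $M_r$.

**Theorem 3.** *Under Assumptions 1–2, Algorithm 1 satisfies*
$$\sup_{\mu,\tau}\mathbb E\|\hat\tau-\tau\|_1\lesssim r_0+\sum_{j\ge0:\ 2^jr_0\le1}2^jr_0\,U(2^jr_0).$$

For lattices, the pairs $(y,y-z)$ form a shifted lattice in $\mathbb R^{2d}$. A good match near $x$ is a point of this lattice in a thin box. By a transference theorem, the only obstructions to such a point are dual vectors, and these are the fringes in (1).

### 2.2 Minimax Lower Bound

The baseline can absorb any signal that is smaller than the matching bias.

**Lemma 1.** *There is $c_0>0$ with the following property. Suppose $\tau$ is supported on $[1/4,3/4]^d$, $S\subseteq\mathcal X^1$, and $|\tau(y)|\le c_0b(y)$ on $S$. Then some $\mu\in\mathcal H(\beta)$ equals $-\tau$ on $S$ and vanishes on $\mathcal X^0\cup(\mathcal X^1\setminus S)$.*

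Taking $\tau$ to be a fringe gives $R\gtrsim B$. Taking it to be a sum of bumps gives the next bound.

**Theorem 4.** *Under Assumptions 1–2, let $K\ge1$ and $r\in(0,1]$. If*
$$\#\big(M_r\cap[1/4,3/4]^d\big)\le Kh_r^{-d}J_r,$$
*then $R\ge cr$, where $c>0$ depends also on $K$.*

As a check on Theorem 1, take $\Lambda_0=\Lambda_1=\mathbb Z^d/m$, with relative shift $|\Delta|\le1/(2m)$. The pairs with $k_0=k_1$ contribute order $m^{-\beta}(m|\Delta|)^\alpha$ to $B$, and the other pairs contribute order $m^{-\gamma}$. Also $N(r)\asymp1\vee m^dh_r^d$. Hence
$$R\asymp1\wedge\big[m^{-\beta}(m|\Delta|)^\alpha+\Phi(m^d,d/\gamma)\big].$$
This is [GH20, Theorem 1], together with an interpolation term $m^{-\gamma}$ that matters only when $\sigma<m^{-\gamma}$.

## 3 Quantile Design

Fix a coordinate and drop its index. Put $F=G_0\circ G_1^{-1}$ and
$$f(t)=mF\Big(\frac{t+u_1}m\Big)-u_0,\qquad t\in I=[-u_1,m-u_1].\tag{2}$$
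Since $G_0$ and its inverse are $A$-Lipschitz, the distance $d_i$ from the $i$th treatment point to the control grid satisfies
$$\langle f(i)\rangle/A\le md_i\le A\langle f(i)\rangle.\tag{3}$$
Good matches are therefore integer points near the dilated probability–probability plot of the two groups.

If $g_0=g_1$, then $\langle f(i)\rangle=\langle u_1-u_0\rangle$. When this is at least $1/4$, the set $M_r$ is empty for $r=cm^{-\beta}$. Theorems 3 and 4 then give the first row of the table. For a monotone design the plot is curved: with $A_1=A^2$,
$$|f'|\le A_1,\qquad\frac1{A_1m}\le|f''|\le\frac{A_1}m.\tag{4}$$

### 3.1 Estimator Construction

We use Algorithm 1, with $r_0$ a large multiple of the claimed rate. Close matches may now be missing from some regions, and there the algorithm moves on to larger $r$. To control these regions, define
$$W_f(H,\varepsilon)=\frac1m\operatorname{Leb}\big\{t:[t-H,t+H]\subseteq I\text{ contains no integer }i\text{ with }\langle f(i)\rangle\le\varepsilon\big\}.$$

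**Lemma 2.** *Let $f\in C^2(I)$ satisfy (4) on an interval $I$ of length $m$. For $H>0$ and $0<\varepsilon\le1/2$,*
$$W_f(H,\varepsilon)\lesssim\frac1{H\min\{\varepsilon,m\varepsilon^4\}}.$$

**Lemma 3.** *Under the conditions of Theorem 2(b), the function (2) satisfies $\mathbb E_uW_f(H,\varepsilon)\lesssim1/(H\varepsilon)$ for $H>0$ and $0<\varepsilon\le1/2$.*

### 3.2 Minimax Lower Bound

A randomly shifted curve has, on average, about $2m\varepsilon$ integer points within vertical distance $\varepsilon$. The next lemma shows that a curve can avoid almost all of them, down to the number forced by Lemma 2.

**Lemma 4.** *There are absolute constants $c_1\in(0,1)$, $C$ and $m_0$ with the following property. For $m\ge m_0$ and $0<\varepsilon\le c_1m^{-1/3}$, there is a smooth $f$ on $[0,m]$, equal to $t/2+t^2/(2m)$ near both endpoints, such that $1/2\le mf''\le3/2$ and*
$$\#\{i\in\mathbb Z\cap[m/4,3m/4]:\langle f(i)\rangle\le\varepsilon\}\le Cm^2\varepsilon^4.$$

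The construction has two steps. First, every tangent whose slope is a fraction with small denominator is moved midway between two lattice lines. Then the curve is bent around each isolated integer point. The first step guarantees that few points fail to be isolated.

## 4 Further Discussions

The least favorable densities in Theorem 2(a) depend on $m$, and only their first derivatives are uniformly bounded. We do not determine the worst case over smoother classes, which meets a classical problem. Suppose the graph of $f$ is an arc of a circle centered at an integer point. An integer point within $\varepsilon$ of it gives a sum of two squares within $O(m\varepsilon)$ of the squared radius. Guaranteeing a match with $\varepsilon=m^{-1/2-c}$ on all such arcs would give a power saving over the bound of [BC47] for gaps between these sums.

Our quantile designs are products, and their densities are bounded below. General smooth deformations of a grid would require counting integer points near $d$-dimensional manifolds in $\mathbb R^{2d}$.

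As in [GH20], the estimator uses $(\beta,\gamma,\sigma)$, the functions vanish outside the cube, and the risk is conditional on the design. In particular, in Theorem 2(b) the least favorable $(\mu,\tau)$ may depend on the starts.

## Appendix A. Auxiliary Lemmas

**Lemma 5.** *There is $\eta\in(0,1/4)$ such that, whenever $|x_v-v|\le\eta$ for all $v\in E$, interpolation from $\mathcal P$ at $(x_v)_{v\in E}$ is uniquely solvable, and its Lagrange polynomials have coefficients bounded by a constant.*

*Proof.* At $x_v=v$, the interpolation matrix is a tensor power of an invertible Vandermonde matrix. Matrix inversion is continuous. ∎

**Lemma 6 (Transference, [Hås88]).** *For every $D$ there is $C_D$ such that every full-rank lattice $L\subset\mathbb R^D$ and every $t\in\mathbb R^D$ satisfy*
$$\operatorname{dist}(t,L)\le C_D\sup_{v\in L^*\setminus\{0\}}\frac{\langle v\cdot t\rangle}{|v|}.$$

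**Lemma 7 (Assouad; see [Tsy09, Section 2.7.2]).** *Let $\tau_1,\dots,\tau_M$ be nonzero on disjoint sets, and put $\tau^v=\sum_jv_j\tau_j$ for $v\in\{0,1\}^M$. Suppose that $\mathrm{KL}(P_v\|P_{v'})\le1/2$ whenever $v,v'$ differ in one coordinate. Then every estimator satisfies $\max_v\mathbb E_v\|\hat\tau-\tau^v\|_1\ge\frac14\sum_j\|\tau_j\|_1$.*

We also use the elementary fact that $[\sum_jf_j]_\beta\le2\max_j[f_j]_\beta$ for smooth functions supported on cubes with disjoint interiors.

## Appendix B. Proof of Main Theorems

### B.1 Proof of Theorem 3

Fix $y$ and its nearest control point $z$, so that $m|y-z|\le A$. Let $\tilde\mu$ be $\mu$ minus its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $z$. Then $|\tilde\mu(x)|\lesssim|x-z|^\beta$. Let $\tilde P\in\mathcal P$ interpolate $\tilde\mu$ at the nodes of $P_y$. Interpolation reproduces the Taylor polynomial, so
$$\mathbb ED(y)-\tau(y)=\tilde\mu(y)-\big(\tilde P(y)-\tilde P(z)\big).$$
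By Lemma 5, the coefficients of $\tilde P$ in the variable $\eta m(x-z)/A$ are $O(m^{-\beta})$. Therefore
$$|\mathbb ED(y)-\tau(y)|\lesssim|y-z|^\beta+m^{1-\beta}|y-z|\lesssim b(y).$$

Each $D(y)$ is a combination, with bounded coefficients, of $O(1)$ outcomes within $O(1/m)$ of $y$. By separation, each outcome enters $O(1)$ pseudo-differences. Hence $\operatorname{Var}(\sum_yw_yD(y))\lesssim\sigma^2\sum_yw_y^2$ for any weights $w_y$.

The level at which the algorithm stops depends only on $x$ and the design.

* Suppose it stops in step 2 at level $r$. The estimate has $O(J_r)$ weights of size $O(1/J_r)$. They are supported on points of $M_r$ within $O(h_r)$ of $x$, and they reproduce $\mathcal P$ at $x$. The expected error is thus $O(h_r^\gamma+r+\sigma/\sqrt{J_r})=O(r)$.
* Suppose it stops in step 1 at level $r$. Then $x$ is within $O(h_r)$ of a point outside the support of $\tau$, so $|\tau(x)|\lesssim h_r^\gamma=r$.
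* If it never stops, the error is $O(1)$ and the last level exceeds $1/2$.

The set of $x$ that pass level $r$ without stopping has volume at most $\#E\cdot U(r)$. Integrating over $x$ proves the theorem. ∎

### B.2 Proof of Theorem 4

Split $[1/4,3/4]^d$ into $T^d$ equal cubes, where $T=\lceil4K/h_r\rceil$. On average, their interiors contain at most $J_r/4$ points of $M_r$. So at least half of them contain at most $J_r/2$. Each such cube $Q$ contains at most $\sigma^2/r^2$ of these points, because it contains none when $J_r=1$.

For each such $Q$, with center $x_Q$, let $\tau_Q(x)=cr\Psi(4T(x-x_Q))$. For small $c\le c_0\wedge1$ depending on $K$, all sums $\tau^v=\sum_Qv_Q\tau_Q$ lie in $\mathcal H(\gamma)$. Choose $\mu^v$ by Lemma 1 with $S=\mathcal X^1\setminus M_r$. All outcome means are then zero, except that the treated mean at $y\in M_r$ is $\tau^v(y)$.

If $\sigma>0$, neighboring hypotheses have divergence at most $(\sigma^2/r^2)\,c^2r^2/(2\sigma^2)\le1/2$. If $\sigma=0$, they coincide. Lemma 7 gives $R\gtrsim cr$. ∎

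### B.3 Proof of Theorem 1

**Upper bound.** Let $\rho=2(B+V)>0$. Since $R\lesssim1$, we may assume that $\rho$ is below a small constant. Write $h=h_\rho\le1/2$ and $\delta=\delta_\rho$. For $x\in[0,1]^d$, consider
$$L=\Big\{\Big(\frac{\lambda_1}h,\frac{\lambda_1-\lambda_0}\delta\Big):\lambda_a\in\Lambda_a\Big\},\qquad t=\Big(\frac{x-\Delta_1}h,\frac{\Delta_0-\Delta_1}\delta\Big).$$
The points of $L-t$ are $((y-x)/h,(y-z)/\delta)$, with $y\in\mathcal X^1$ and $z\in\mathcal X^0$. The dual lattice consists of the vectors $v_k=(h\omega_k,-\delta k_0)$, and $v_k\cdot t=\omega_k\cdot x+\phi_k$. In particular,
$$\langle v_k\cdot t\rangle=\langle\omega_k\cdot x+\phi_k\rangle\le\tfrac12\wedge d\theta_k.\tag{5}$$

For $k\ne0$, one of the two entries in (1) is less than $\rho$. If it is the first, then $h|\omega_k|>1-h\ge1/2$. If it is the second, then $\delta|k_0|>\theta_k$. In both cases, (5) gives $\langle v_k\cdot t\rangle\le d|v_k|$. By Lemma 6, there are $y\in\mathcal X^1$ and $z\in\mathcal X^0$ with $|y-x|\le Ch$ and $|y-z|\le C\delta$.

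Add to $y$ each of the vectors counted by $N(\rho)$. This gives $N(\rho)$ treatment points within $(C+1)h$ of $x$ and within $(C+1)\delta$ of $\mathcal X^0$. Moreover $N(\rho)\ge J_\rho$, since $N\ge1$ and $\rho>V$.

Taking $x$ to be the center of a cube in the definition of $U$, we get $U(r)=0$ for all $r\ge C'\rho$. Theorem 3 yields $R\lesssim\rho$.

**Lower bound by $B$.** Fix $k\ne0$ and drop it from the notation. Let $r$ be the minimum in (1). We may assume $r>0$, and then $\theta>0$. Put
$$Z(x)=\frac{e(\omega\cdot x+\phi)-1}\theta,\qquad\chi(x)=\Psi\big(4x-(2,\dots,2)\big).$$
By (5) and $\theta\ge1\wedge|\omega|$, the derivatives of $Z$ of order $j\ge0$ are $O((1+|\omega|)^j)$ on the unit cube. Thus $[\chi Z]_\gamma\lesssim(1+|\omega|)^\gamma\le1/r$.

For $y\in\mathcal X^1$ and $z\in\mathcal X^0$, we have $\omega\cdot y+\phi\equiv k_0\cdot(y-z)\pmod 1$. At treatment points in the cube, therefore,
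$$r|Z(y)|\lesssim r\Big(1\wedge\frac{|k_0|\operatorname{dist}(y,\mathcal X^0)}\theta\Big)\le r\Big(\frac{|k_0|\operatorname{dist}(y,\mathcal X^0)}\theta\Big)^\alpha\le b(y).$$

Next consider the average of $\langle\omega\cdot x+\phi\rangle$ over $[3/8,5/8]^d$, where $\chi=1$. Integrating first along a coordinate with $|\omega_j|=|\omega|$ shows that it is at least $c(1\wedge|\omega|)$. It is also at least $\langle\phi\rangle-d|\omega|$. Together these show that it is at least $c'\theta$, so $\|\chi Z\|_1\gtrsim1$.

Let $\tau$ be the real or the imaginary part of $cr\chi Z$, whichever has the larger $L_1$ norm, with $c$ small. Then $\tau\in\mathcal H(\gamma)$ and $\|\tau\|_1\gtrsim r$. Lemma 1 with $S=\mathcal X^1$ gives a baseline for which all outcome means vanish. This pair cannot be distinguished from $(0,0)$, so $R\ge\|\tau\|_1/2\gtrsim r$. Taking the supremum over $k$ gives $R\gtrsim B$.

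**Lower bound by $V$.** Split the unit cube into $O(h_r^{-d})$ cubes of side at most $h_r$. Classify each $y\in M_r\cap[0,1]^d$ by its cube and by the orthant of $y-z$, where $z$ is a nearest control point. Two points of one class differ by a vector counted by $N(r)$. Hence
$$\#(M_r\cap[0,1]^d)\lesssim h_r^{-d}N(r).\tag{6}$$
If $r<V$, then $N(r)<\sigma^2/r^2$, and Theorem 4 gives $R\gtrsim r$. ∎

### B.4 Proof of Corollary 1

We always have $B\le B^*$. For each $k\ne0$, some shifts give $\phi_k=1/2$. Theorem 1 therefore gives $R^*\gtrsim B^*$.

Now draw the shifts independently and uniformly modulo their lattices. By separation and $n_0=m^d$, a fixed point is within $\delta_r$ of $\mathcal X^0$ with probability of order $\varepsilon_r^d$. Thus
$$\mathbb E\,\#(M_r\cap[0,1]^d)\asymp n_1\varepsilon_r^d.$$
For $r<R_{\rm pair}$, the right side is less than $h_r^{-d}J_r$. So Theorem 4 applies to some shifts, and $R^*\gtrsim R_{\rm pair}$. Averaging (6) also gives $N(r)\gtrsim n_1h_r^d\varepsilon_r^d$, whence $V\lesssim R_{\rm pair}$. This proves the first claim.

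For (a) and (b), put $\zeta(v)=\gamma(\alpha+v\beta)/(\alpha+v\gamma)$, which is nonincreasing in $v$ and at most $\gamma$. Note that $R_{\rm pair}(n,n)\ge m^{-\zeta(1)}$, with equality when $\sigma=0$. The terms of $B^*$ with $k_0=0$ are $O(m^{-\gamma})$.

For $k_0\ne0$, write $P=|k_0|/m$. Suppose that $|\omega_k|\gtrsim mP^{-v}$ for all such $k$. Bounding a minimum by a weighted geometric mean then gives
$$B^*\lesssim m^{-\gamma}+\sup_{P>0}\min\{(P^v/m)^\gamma,\ m^{-\beta}P^{-\alpha}\}\lesssim m^{-\zeta(v)}.\tag{7}$$

For $\Lambda_1=\lambda\Lambda_0$, we have $k_0=mp$ and $\omega_k=(m/\lambda)(\lambda p-q)$, with $p,q\in\mathbb Z^d$. So (7) holds with $v=1$ in (a), and with every $v>w$ in (b).

For the rotation, identify $\mathbb R^2$ with $\mathbb C$ and use the complex modulus. Then $\omega_k=m(p-e^{i\pi/4}q)$ for Gaussian integers $p,q$. If $p\ne0$,
$$|p-e^{i\pi/4}q|\,|p+e^{i\pi/4}q|=|p^2-iq^2|\ge1,$$
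because $e^{i\pi/4}\notin\mathbb Q(i)$. Hence $|p-e^{i\pi/4}q|\ge1/(3|p|)$, and (7) holds with $v=1$. This proves (a) and the upper bound in (b).

For the lower bound in (b), let $0<v<w$. Take arbitrarily large integers $p$ with $\langle p\lambda\rangle<p^{-v}$, and set $m=\lceil p^{(\alpha+v\gamma)/(\gamma-\beta)}\rceil$. Then $mp^{-v}\ge1$, and there is a pair with $|k_0|=mp$ and $|\omega_k|\le mp^{-v}$. Both of its entries in $B^*$ are at least $cm^{-\zeta(v)}$. Let $v\uparrow w$. ∎

### B.5 Proof of Theorem 2

Put $\nu(\varepsilon)=\varepsilon\wedge m\varepsilon^4$ in case (a), and $\nu(\varepsilon)=\varepsilon$ in case (b). In case (a),
$$\big(mh_r\nu(\varepsilon_r)\big)^d=\min\big\{nr^{d/\gamma},\ n^{1+\beta/\alpha}r^{d/\gamma+d/\alpha},\ n^{2+4\beta/\alpha}r^{d/\gamma+4d/\alpha}\big\}.$$
In case (b), the last entry is absent. In both cases, the claimed rate $r_*$ is therefore the least $r\le1$ satisfying
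$$\big(mh_r\nu(\varepsilon_r)\big)^d\ge J_r,\tag{8}$$
or $1$ if there is none.

**Upper bounds.** We may assume that $r_*$ is below a small constant. In case (b), read $U$ and $W_f$ below as their expectations over the starts. Set
$$H=\eta mh_r/A,\qquad\varepsilon=\varepsilon_r/A,\qquad J=\lceil J_r^{1/d}\rceil.$$
In each coordinate, call an integer $i$ *good* if $\langle f(i)\rangle\le\varepsilon$. The map $x\mapsto t=mG_1(x)-u_1$ has derivative of order $m$. It sends $[x,x+\eta h_r]$ onto an interval containing $[t,t+H]$. By (3), if $[t,t+H]$ contains $J$ good integers in every coordinate, then the corresponding cube contains $J^d\ge J_r$ points of $M_r$.

Place $2J$ disjoint windows of half-length $H/(5J)$ in $[t,t+H]$, at fixed offsets from $t$. If there are fewer than $J$ good integers, then at least $J$ windows have none. By Markov's inequality, such $t$ have measure at most $2mW_f(H/(5J),\varepsilon)$. Summing over coordinates and applying Lemma 2 or Lemma 3 gives
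$$U(r)\lesssim\frac{J_r^{1/d}}{mh_r\nu(\varepsilon_r)}.\tag{9}$$

Now let $r\ge Cr_*$, with $C$ large.

* If $\delta_r\le A/m$, then $\varepsilon_r\ge m\delta_r/A\ge(r/r_*)\varepsilon_{r_*}/A$. Since $\nu(\varepsilon)/\varepsilon$ is nondecreasing, (8) at $r_*$ and (9) give $U(r)\lesssim(r_*/r)^{1+1/\gamma}$.
* If $\delta_r>A/m$, then $M_r=\mathcal X^1$, so each cube contains at least $\lfloor\eta mh_r/A\rfloor^d$ matched points. By (8), $mh_{r_*}\ge J_{r_*}^{1/d}$. Hence $U(r)=0$.

Theorem 3 with $r_0=Cr_*$ now bounds the risk by a constant times $r_*\sum_{j\ge0}2^{-j/\gamma}\lesssim r_*$.

**Lower bound in (b).** Given $u_1$, each $f(i)$ is uniform modulo one. By (3) and independence across coordinates,
$$\mathbb E_u\#(M_r\cap[0,1]^d)\lesssim(m\varepsilon_r)^d.\tag{10}$$
For $r<r_*$, the right side is less than $h_r^{-d}J_r$. By Markov's inequality and Theorem 4, $R\gtrsim r$ with probability at least $1/2$.

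**Lower bound in (a).** If $m<m_0$, Theorem 4 with $r=1$ gives $R\gtrsim1$. Otherwise let $r<r_*$, so that (8) fails. By Theorem 4, it suffices to find a monotone design with
$$\#(M_r\cap[1/4,3/4]^d)\lesssim(m\nu(\varepsilon_r))^d.$$

If $A\varepsilon_r>c_1m^{-1/3}$, then $\nu(\varepsilon_r)\asymp\varepsilon_r$. Take $g_1=1$ and $g_0(x)=1/2+x$ in every coordinate, and choose the starts by (10).

If $A\varepsilon_r\le c_1m^{-1/3}$, then $\varepsilon_r=m\delta_r$ and $\nu(\varepsilon_r)=m\varepsilon_r^4$. Take $f$ from Lemma 4 with $\varepsilon=A\varepsilon_r$. In every coordinate, use zero starts, $g_1=1$ and $G_0(x)=f(mx)/m$. Then $g_0$ is a density that increases from $1/2$ to $3/2$, with $g_0'\in[1/2,3/2]$. So the design is monotone. By (3) and Lemma 4, the count is $O((m^2\varepsilon_r^4)^d)$, as required. ∎

## Appendix C. Proof of Main Lemmas

### C.1 Proof of Lemma 1

Put $\rho=1/(4Am)$. The closed cubes of radius $\rho$ about the treatment points are disjoint, and each contains at most one control point.

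Take $y\in S$ with $\tau(y)\ne0$, and let $z$ be a nearest control point. Then $\delta=|y-z|\in(0,A/m]$. Choose $j$ with $|y_j-z_j|=\delta$, and define
$$\chi_y(x)=\begin{cases}\Psi\big((x-y)/(\delta\wedge\rho)\big)&\text{if }\beta\le1\text{ or }\delta\ge\rho,\\[4pt]\Psi\big((x-y)/\rho\big)\,\dfrac{x_j-z_j}{y_j-z_j}&\text{otherwise.}\end{cases}$$
This function equals one at $y$ and vanishes at all other design points.

By scaling, $[\chi_y]_\beta\lesssim(\delta\wedge\rho)^{-\beta}$ in the first case, and $[\chi_y]_\beta\lesssim\rho^{1-\beta}/\delta$ in the second. Both bounds are $O(1/b(y))$. The supports are disjoint and lie in the unit cube. Hence $\mu=-\sum_y\tau(y)\chi_y$ has the required values, and $[\mu]_\beta\lesssim c_0$. ∎

### C.2 Proof of Lemma 2

Replacing $f$ by $-f$ if necessary, assume $f''>0$. We may also assume $H\le m$. For a small constant $c$, set
$$Q=c\min\{H,\ \sqrt{m\varepsilon},\ m\varepsilon^2\}.$$
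If $Q<1$, then $H\min\{\varepsilon,m\varepsilon^4\}\lesssim1$, and there is nothing to prove.

Otherwise, let $t$ be the center of a window counted by $W_f$. By Dirichlet's theorem, there is a reduced fraction $p/q$ with
$$1\le q\le Q,\qquad|f'(t)-p/q|\le\frac1{qQ}.$$
We show that $q$ must be small.

*Step 1: $q<3/\varepsilon$.* Suppose not, and let $i_0=\lceil t\rceil$. For $0\le j<q$, the integer $i_0+j$ lies in the window, and (4) gives
$$\Big|f(i_0+j)-f(i_0)-\frac{jp}q\Big|\le\frac1Q+\frac{A_1q^2}m\le\frac\varepsilon3+A_1c^2\varepsilon.$$
Since $p$ and $q$ are coprime, some such $j$ has $\langle f(i_0)+jp/q\rangle\le1/(2q)\le\varepsilon/6$. For small $c$, this gives $\langle f(i_0+j)\rangle\le\varepsilon$, a contradiction.

It follows that $qQ^2\le3c^2m\le m$. Since $q\le Q$, we obtain
$$q\le\sqrt{m/q}\le\frac m{qQ}.\tag{11}$$

*Step 2: $q<C_1m/(HQ)$ for a large constant $C_1$.* Suppose instead that $H\ge C_1m/(qQ)$. By (11), all the points constructed below lie in the window.

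By (4), there is $t_0$ with $f'(t_0)=p/q$ and $|t_0-t|\le A_1m/(qQ)$. Put $g(s)=f(s)-ps/q$ and $\ell=\sqrt{2A_1m/q}$. On $[t_0,t_0+\ell]$, the function $g$ increases by at least $1/q$. So $g(s)=j/q$ for some $s$ in this interval and some integer $j$.

Choose an integer $i\in[s,s+q)$ with $pi+j\equiv0\pmod q$. Then $f(i)\equiv g(i)-g(s)\pmod1$. By (11) and $q\le cm\varepsilon^2$,
$$0\le g(i)-g(s)\le q\,\frac{A_1(\ell+q)}m\lesssim\sqrt{q/m}\le\sqrt c\,\varepsilon.$$
The implied constant depends only on $A_1$. For small $c$, this is again a contradiction.

*Step 3: measuring the exceptional slopes.* We have shown that
$$q\le q^*=\min\Big\{\frac3\varepsilon,\ \frac{C_1m}{HQ}\Big\}.$$
Since $f'$ is bounded, each $q$ admits $O(q)$ numerators. So $f'(t)$ lies in a set of measure $O(q^*/Q)$. The lower bound on $f''$ then gives $W_f\lesssim q^*/Q$.

If $Q=cH$, this is $O(1/(H\varepsilon))$. Otherwise it is $O(m/(HQ^2))$, and $Q^2/m=c^2\min\{\varepsilon,m\varepsilon^4\}$. ∎

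### C.3 Proof of Lemma 3

We may assume $1\le H\le m/2$. By Lemma 2, we may also assume $\varepsilon<m^{-1/3}$. Put $L=\lceil H\rceil$ and $f_*(s)=mF(s/m)$. The assumptions give $|f_*''|\asymp1/m$ and $|f_*'''|\lesssim1/m^2$.

A window centered at $t$ contains the $L$ consecutive integers starting from $i_0=\lceil t-H\rceil$. Each $i_0$ arises from a set of $t$ of measure at most one. Substituting $s=i_0+u_1$ gives
$$\mathbb E_uW_f\le\frac1m\int_0^{m-L+1}\mathbb P_{u_0}\big(\langle f_*(s+j)-u_0\rangle>\varepsilon\text{ for all }0\le j<L\big)\,ds.$$

The periodic function $T(x)=\varepsilon^{-1}(1-\langle x\rangle/\varepsilon)_+$ has mean one, and its Fourier coefficients satisfy $|\hat T(l)|^2\le1\wedge(l\varepsilon)^{-2}$. On the event above, the mean-one random variable $L^{-1}\sum_jT(f_*(s+j)-u_0)$ vanishes. By Chebyshev's inequality and Parseval's identity, the probability is at most
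$$\sum_{l\ne0}|\hat T(l)|^2\,\Big|\frac1L\sum_{j=0}^{L-1}e\big(lf_*(s+j)\big)\Big|^2.$$

For $j\ne j'$, the function $\varphi(s)=f_*(s+j)-f_*(s+j')$ satisfies $|\varphi'|\gtrsim|j-j'|/m$ and $|\varphi''|\lesssim|j-j'|/m^2$. One integration by parts gives
$$\Big|\int_0^{m-L+1}e(l\varphi(s))\,ds\Big|\lesssim\frac m{|l|\,|j-j'|}.$$
Expanding the square, we conclude that
$$\mathbb E_uW_f\lesssim\frac1L\sum_{l\ne0}|\hat T(l)|^2\Big(1+\frac{\log(2m)}{|l|}\Big)\lesssim\frac1L\Big(\frac1\varepsilon+\log(2m)\log\frac2\varepsilon\Big)\lesssim\frac1{H\varepsilon},$$
where the last step uses $m<\varepsilon^{-3}$. ∎

### C.4 Proof of Lemma 4

We work on $\mathbb R$, starting from $f_0(t)=t/2+t^2/(2m)$. Fix $K\ge1$ with $\|\psi''\|_\infty\le K^2/16$, and put
$$Q=\Big(\frac m{5K^2}\Big)^{1/3},\qquad w=K\sqrt{m\varepsilon}.$$
Choose $c_1$ so small that $\varepsilon\le c_1m^{-1/3}$ implies
$$\varepsilon\le1/6,\qquad 2w\le Q,\qquad13K^2\varepsilon\le\frac1{4Q}.\tag{12}$$

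*Step 1: moving the rational tangents.* For each reduced fraction $p/q$ with $1\le q\le Q$, let $t_{p/q}=m(p/q-1/2)$, so that $f_0'(t_{p/q})=p/q$. Let $w_q=K\sqrt{m/q}$.

The intervals $[t_{p/q}-w_q,t_{p/q}+w_q]$ are disjoint. Indeed, for distinct fractions with $q\le q'\le Q$, the centers are at distance at least $m/(qq')>2K\sqrt{m/q}$.

Choose $|a_{p/q}|\le1/(2q)$ so that
$$f_0(t_{p/q})+a_{p/q}-\frac pq\,t_{p/q}\in\frac{\mathbb Z+1/2}q,$$
and define
$$f_1(t)=f_0(t)+\sum_{p/q}a_{p/q}\,\psi\Big(\frac{t-t_{p/q}}{w_q}\Big).$$
Then $|f_1''-1/m|\le1/(32m)$, and still $f_1'(t_{p/q})=p/q$. Consequently
$$\min_t\Big(f_1(t)-\frac pq\,t\Big)\in\frac{\mathbb Z+1/2}q\qquad\text{for every reduced }p/q\text{ with }q\le Q.\tag{13}$$

*Step 2: avoiding the isolated points.* Let $S=\{i\in\mathbb Z:\langle f_1(i)\rangle\le3\varepsilon\}$. Call $i\in S$ *isolated* if no other point of $S$ is within $2w$ of it.

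At each isolated $i$ with $\langle f_1(i)\rangle\le\varepsilon$, add $\pm2\varepsilon\psi((t-i)/w)$ to $f_1$, choosing the sign that moves $f_1(i)$ away from its nearest integer. Call the result $f_2$. These bumps have disjoint supports, so
$$|f_2-f_1|\le2\varepsilon,\qquad|f_2''-f_1''|\le\frac1{8m}.$$
Every integer outside $S$, and every isolated point of $S$, now has $\langle f_2(i)\rangle>\varepsilon$.

Both perturbations are $O(1)$, with first derivatives $O(m^{-1/2})$. Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For large $m$, the function
$$f(t)=f_0(t)+\chi(t/m)\big(f_2(t)-f_0(t)\big)$$
satisfies $1/2\le mf''\le3/2$ and the endpoint condition. It remains to count the non-isolated points of $S$ in $[m/4,3m/4]$.

*Step 3: non-isolated points lie on few lines.* Let $i$ be such a point, and take $i'\in S$ with $0<|i-i'|\le2w$. Let $j,j'$ be integers nearest to $f_1(i),f_1(i')$, and write $(j'-j)/(i'-i)=p/q$ in lowest terms. Then $q\le|i-i'|\le Q$. Put
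$$g(t)=f_1(t)-j-\frac pq(t-i),\qquad D=-\min_tg(t).$$
We have $|g(i)|,|g(i')|\le3\varepsilon<1/(2q)$. By (13), it follows that $D=(l-1/2)/q$ for an integer $l\ge1$. Since $g''\ge1/(2m)$,
$$g'(t)^2\ge\frac{g(t)+D}m\qquad\text{for all }t.\tag{14}$$

By the mean value theorem, some $s$ between $i$ and $i'$ has $|g'(s)|\le6\varepsilon/|i-i'|$. In particular $|p|\lesssim q$, since $f_1'(s)$ is bounded. Taylor's formula, $g''\le2/m$ and (12) give
$$g(s)\ge g(i)-6\varepsilon-\frac{(2w)^2}m\ge-13K^2\varepsilon\ge-\frac D2.$$
Applying (14) at $s$ yields $D/2\le36m\varepsilon^2/q^2$. Since $D\ge l/(2q)$,
$$lq\le P:=144m\varepsilon^2.\tag{15}$$

*Step 4: counting on each line.* The triple $(p,q,l)$ determines $g$. It therefore determines $qj-pi$, and hence the residue of $i$ modulo $q$.

The set $\{|g|\le3\varepsilon\}$ consists of two intervals. Since $3\varepsilon\le D/2$, (14) gives $|g'|\ge\sqrt{l/(4qm)}$ on both. So each has length at most $12\varepsilon\sqrt{qm/l}$. By (15), one triple accounts for at most
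$$2\Big(1+\sqrt{\frac P{ql}}\Big)\le4\sqrt{\frac P{ql}}$$
values of $i$. There are $O(q)$ choices of $p$ for each $q$. The total count is thus at most a constant times
$$\sum_{q\le P}q\sum_{l\le P/q}\sqrt{\frac P{ql}}\ \le\ \sum_{q\le P}2P\ \le\ 2P^2\ \lesssim\ m^2\varepsilon^4.\qquad∎$$
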